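# Estimating the Average in Polynomial Time with n + log(1/δ) Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm that estimates the average of any function $f:\{0,1\}^n\to[0,1]$ with precision $\epsilon$ and error probability $\delta$, tossing only $n+\lceil\log\frac1\delta\rceil$ coins. This is within an additive $O(\log\frac1\epsilon+\log\log\frac1\delta)$ of the lower bound of Canetti, Even and Goldreich. Consequently, a BPP algorithm that tosses $m$ coins can be amplified to error $2^{-k}$ with $m+k$ coins, and can be simulated with any weak source of min-entropy $m$. Such results were previously known for one-sided error, or in quasi-polynomial time.

A variant tosses $O((\log\log\frac1\delta)^3)$ more coins, and its expected number of samples is optimal up to a factor polynomial in $\log\log\frac1\delta$.

**Key words:** Sampling, Randomness, Deterministic amplification, Weak random sources, Entropy loss.

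## 1 Introduction

Suppose that we may query a function $f:\{0,1\}^n\to[0,1]$ at points of our choice, and wish to know its average to within $\epsilon$, except with probability $\delta$. An algorithm that achieves this for every $f$ is an **$(\epsilon,\delta)$-sampler**. How many coins must a sampler toss, if it is to run in time polynomial in $n$, $\frac1\epsilon$ and $\log\frac1\delta$?

Canetti, Even and Goldreich [CEG] proved two lower bounds that hold regardless of running time. For large $n$, a sampler needs

$$\Omega\Big(\frac1{\epsilon^2}\log\frac1\delta\Big)\tag{1}$$

samples, even in expectation. In addition, a sampler with $\epsilon\le\frac18$ that makes at most $t\le 2^{n-1}$ samples must toss

$$r\ \ge\ n+\log\frac1\delta-\log t-O(1)\tag{2}$$

coins. Samplers close to both bounds exist by non-constructive arguments [CEG, Zu]. The known *efficient* samplers meet (2) only up to a multiplicative factor.

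The difference is best seen by counting the coin sequences on which the sampler errs. Bound (2) says that there may have to be about $2^n/t$ of them. The goal is to have at most $2^n$, however many coins are tossed. Each coin beyond the first $n$ then halves the error probability.

**Previous work.** Write $k=\log\frac1\delta$. Expander walks reduce the error of a randomized algorithm to $2^{-k}$ with $O(k)$ additional coins [CW, IZ]. The samplers of [BGG, GW] meet (1), and meet (2) up to a constant factor. With polynomially many samples, Zuckerman [Zu] obtained $(1+\alpha)(n+k)$ coins for every constant $\alpha>0$, and Reingold, Vadhan and Wigderson [RVW] obtained $n+(1+\alpha)k$. See [Go] for a survey and [XZ] for recent progress on the number of samples.

The samplers of [Zu, RVW, XZ] output the average of the sample values. Such samplers are equivalent to randomness extractors [Zu], and their excess over (2) is the entropy loss of the extractor. To our knowledge, the smallest loss achieved with a logarithmic seed is a $1/\mathrm{polylog}$ fraction of the entropy [DKSS, TU], while optimal loss takes a seed of at least squared logarithmic length in the known constructions [RRV, GUV]. For example, when $k=n$ and $\epsilon$ is constant, one could use either $2n+n/\mathrm{polylog}(n)$ coins and polynomially many samples, or $2n$ coins and $n^{O(\log n)}$ samples.

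For *one-sided* error, the excess was reduced to a logarithmic term by the dispersers of Ta-Shma, Umans and Zuckerman [TUZ], following [Ta]. The general reductions from two-sided to one-sided error [ACRT, GVW] apply a hitting set to a larger auxiliary circuit, and do not preserve such a bound.

**Our results.** We construct a polynomial-time sampler that tosses $n+\lceil\log\frac1\delta\rceil$ coins and makes $O(\epsilon^{-2})\cdot\log^{4+o(1)}\frac1\delta$ samples (Theorem 1). Every doubling of the number of samples saves one more coin, as in (2). In the example above we get $2n$ coins and $n^{4+o(1)}$ samples. The consequences for BPP and for Arthur–Merlin games appear in Corollary 1.

A second sampler comes close to both lower bounds at once. It tosses $n+\log\frac1\delta+O((\log\log\frac1\delta)^3)$ coins, and its expected number of samples is within a factor $(\log\log\frac1\delta)^{O(1)}$ of (1) (Theorem 3).

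The lower bounds of [CEG] allow the sample values to be combined in any way, and our samplers make essential use of this freedom. They do not output an average, and we do not obtain new extractors.

**The method.** Think of a Boolean function that is nearly constant, and of the task of finding its majority value. We start from an idea used to construct dispersers [SSZ, Ta]. Cut the coin sequence in two, derive a long seed from the bits after the cut, and use it to extract a sample point from the bits before the cut. Except for very few coin sequences, *some* cut gives a correct point. We do not know which one. Still, if the function takes the same value at all these points then this value is correct, and otherwise we can answer "don't know". This resembles the *weak samplers* that [CEG] introduced for proving (1).

The new step is to eliminate the answer "don't know". We put a word $w$ of about $n$ bits in front of the string being cut. A typical $w$ makes all the points correct, *whatever follows it*. On the other hand, for all but a few strings, *no* choice of $w$ makes all the points wrong. We may therefore search for a suitable $w$, and searching is a one-sided task. We carry out the search by cutting the same coin sequence, going from long prefixes to short ones, and we accept the first unanimous answer.

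## 2 The setting

Logarithms are to base 2, and throughout $\epsilon\le\frac18$ and $\delta\le\frac1{16}$. For $T\subseteq\{0,1\}^m$, let $\mu(T)=|T|/2^m$. Let $\bar f$ denote the average of $f$. An $(\epsilon,\delta)$-sampler is a randomized oracle machine $S$ such that $\mathrm{Prob}(|S^f-\bar f|>\epsilon)<\delta$ for every $f:\{0,1\}^n\to[0,1]$. It is **non-adaptive** if its sample points depend only on its coins. It is **monotone** if, for fixed coins, its output is a non-decreasing function of the sample values.

A **formula** over $\{0,1\}^m$ is a tree whose leaves are labelled by points of $\{0,1\}^m$. Each gate has a parameter $i$ and outputs its $i$th largest input. Special cases are OR (the maximum), AND (the minimum), and MAJ (where $i=\lfloor s/2\rfloor+1$ for $s$ inputs). The **size** of a formula is its number of leaves. For $h:\{0,1\}^m\to\mathbf R$, let $\Phi(h)$ be the value of the formula $\Phi$ when each leaf $v$ is assigned $h(v)$. Formulas are monotone, and for every non-decreasing $\theta:\mathbf R\to\mathbf R$,

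$$\Phi(\theta\circ h)=\theta(\Phi(h)).\tag{3}$$

An **$(r,m,\gamma,K)$-amplifier** of size $s$ is a family of formulas $\{\Phi_x\}_{x\in\{0,1\}^r}$ over $\{0,1\}^m$, each of size at most $s$, with the following property. If $g:\{0,1\}^m\to\{0,1\}$ differs from a constant $\beta\in\{0,1\}$ on at most a $\gamma$ fraction of the points, then $\Phi_x(g)=\beta$ for all but at most $K$ strings $x$. Padding $x$ with zeros turns it into an $(r',m,\gamma,K)$-amplifier for any $r'\le r$.

We use three known tools. Call $E:\{0,1\}^a\times\{0,1\}^d\to\{0,1\}^m$ a **$(K,\eta)$-extractor** if for every $T\subseteq\{0,1\}^m$, at most $K$ strings $u$ satisfy $\mathrm{Prob}_y(E(u,y)\in T)>\mu(T)+\eta$. We call these strings **exceptional** for $T$. An extractor in the usual sense, for min-entropy $\log K$ and error $\eta$, has this property: otherwise it would fail on the uniform distribution over the exceptional strings.

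**Fact 1** ([GUV, Theorems 4.19 and 4.21]) *For all $a\ge1$, $m\ge2$ and $0<\eta<\frac12$ there are the following extractors from $a$ bits to $m$ bits, computable in time $\mathrm{poly}(a,m,\frac1\eta)$:*

**(a).** *An $(O(2^m/\eta^2),\eta)$-extractor with $d\le\log a+O(\log^2\frac m\eta)$.*

**(b).** *A $(2^{2m},\frac14)$-extractor with $d\le\log a+O(\log m)$.*

(When $K\ge2^a$, any function will do.) The second tool is the Chernoff bound for expander walks [Gi], applied to the graphs of [GG], whose edges are given by a constant number of permutations.

**Fact 2** *For all $k\ge1$ and $0<\eta<1$ there are a power of two $\tau=O(k/\eta^2)$ and an integer $2\le\lambda=O(\tau)$ such that the following holds for every even $a\ge2$. There is a polynomial-time map from pairs $(v,e)\in\{0,1\}^a\times\{0,1\}^\lambda$ to walks $v_1,\dots,v_\tau\in\{0,1\}^a$ such that:*

**(a).** *For fixed $e$ and $i$, the map $v\mapsto v_i$ is a permutation.*

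**(b).** *For every $H\subseteq\{0,1\}^a$ and uniform $(v,e)$, the probability that more than $(\mu(H)+\eta)\tau$ of the $v_i$ lie in $H$ is at most $2^{-k}$.*

If $e$ is longer than $\lambda$ bits, the walk uses its first $\lambda$ bits. The third tool is the expander-neighborhood sampler of Goldreich and Wigderson [GW] (see also [Go]).

**Fact 3** *Fix a constant $\gamma>0$. For all $n$ and $\epsilon$ there is a polynomial-time, non-adaptive, monotone procedure that takes a string $v$ of length $n'$, where $n\le n'\le n+O(1)$, makes $O(1/\epsilon^2)$ samples, and outputs a number $h_f(v)$ satisfying $\mathrm{Prob}_v(|h_f(v)-\bar f|>\epsilon)\le\gamma$.*

(Take a Ramanujan graph of degree $\Theta(1/\epsilon^2)$ on $M$ vertices, where $2^n\le M=O(2^n)$ [LPS, ABNNR], and extend $f$ by zeros. Output $M/2^n$ times the average over the neighbors of vertex $v\bmod M$, and apply Chebyshev's inequality.)

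## 3 A sampler for the lower bound on the number of coin tosses

In this section we state the main result and reduce it to the construction of an amplifier.

**Theorem 1** *For all $n,\epsilon,\delta$ and every integer $0\le j\le n$, there is a non-adaptive, monotone $(\epsilon,\delta)$-sampler that tosses at most*

$$n+\Big\lceil\log\frac1\delta\Big\rceil-j$$

*coins and makes $O(2^j\epsilon^{-2})\cdot\log^{4+o(1)}\frac1\delta$ samples. The sampler is uniform, and runs in time polynomial in $n$, $\frac1\epsilon$, $\log\frac1\delta$ and $2^j$.*

**Corollary 1** *Let $A$ be a polynomial-time decision algorithm that tosses $m$ coins and has two-sided error at most $\frac13$. Let $c$ be a positive constant and let $r\ge m$ be polynomially bounded. Then there is a polynomial-time algorithm $A'$ for the same problem that tosses $r$ coins and, on every input, errs on at most $2^m/r^c$ of the $2^r$ coin sequences. In particular:*

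**(a).** *With $r=m+k$ uniform coins, $A'$ errs with probability at most $2^{-k}$.*

**(b).** *If the coins come from any distribution on $\{0,1\}^r$ of min-entropy at least $m$, then $A'$ errs with probability at most $r^{-c}$.*

*The same holds for Arthur's coins in a two-message Arthur–Merlin game.*

**Remarks:**

- For every $j$, the number of coins in Theorem 1 exceeds (2) by at most $2\log\frac1\epsilon+O(\log\log\frac1\delta)$.
- Corollary 1 is optimal for black-box simulations. By the proof of (2) in [CEG], a simulation that runs $A$ at most $t$ times errs on $\Omega(2^m/t)$ sequences for some $A$, provided $t\le 2^m/3$.

**Proof of Corollary 1:** Let $f(v)=1$ if $A$ accepts with coins $v$, and $f(v)=0$ otherwise. Let $j=\lceil c\log r\rceil+4$. If $j>m$, compute $\bar f$ exactly. Otherwise apply Theorem 1 with $\epsilon=\frac18$ and $\delta=2^{-(r-m+j)}$, and accept if the estimate exceeds $\frac12$. This takes $r$ coins, and at most $\delta2^r=2^{m-j}$ sequences lead to an error. Parts (a) and (b) follow.

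In an Arthur–Merlin game, let $f(v)=1$ if Merlin has an accepted reply to $v$. Arthur sends the coins of the sampler, and Merlin replies to all the sample points. Arthur uses the value 1 for an accepted reply and 0 for a rejected one. Merlin can attain the values of $f$, and by monotonicity he can do no better. $\square$

Sections 4 and 5 are devoted to the proof of the following theorem.

**Theorem 2** *For all integers $n,k\ge2$ there is an $(n+k,\,n,\,\frac1{256},\,O(2^n))$-amplifier of size $O(k^{4+o(1)})$. The formula $\Phi_x$ is computable from $x$ in time $\mathrm{poly}(n,k)$.*

**Proof of Theorem 1:** Take $h=h_f:\{0,1\}^{n'}\to\mathbf R$ from Fact 3, with $\gamma=\frac1{256}$. Take the amplifier of Theorem 2 over $\{0,1\}^{n'}$, choose $x\in\{0,1\}^{n'+k}$ uniformly, and output $\Phi_x(h)$.

Let $g^+$ be the indicator of $h>\bar f+\epsilon$, and let $g^-$ be the indicator of $h\ge\bar f-\epsilon$. These differ from the constants 0 and 1, respectively, on at most a $\frac1{256}$ fraction of the points. Hence $\Phi_x(g^+)=0$ and $\Phi_x(g^-)=1$, except with probability $O(2^{-k})$. When both equalities hold, (3) gives $|\Phi_x(h)-\bar f|\le\epsilon$. Choosing $k=\lceil\log\frac1\delta\rceil+O(1)$, we obtain an $(\epsilon,\delta)$-sampler that makes $O(\epsilon^{-2}k^{4+o(1)})$ samples and tosses at most $n+\lceil\log\frac1\delta\rceil+c_1$ coins, for an absolute integer constant $c_1$.

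Now let $j'=j+c_1$. If $n-j'<2$, sample all the $O(2^j)$ points. Otherwise apply the above sampler to the function on $n-j'$ bits obtained by averaging $f$ over its last $j'$ input bits. This function has average $\bar f$, and each of its values costs $2^{j'}$ samples of $f$. $\square$

## 4 A weak sampler

In this section we construct short lists of points that are very rarely all wrong, and usually all correct. From now on $N$ is a power of two, at least as large as a suitable absolute constant $N_0$. All the objects we construct are computable in time $\mathrm{poly}(m,N)$, as will be evident from their definitions.

**Lemma 1** *For every $m\ge2$ there are integers $m\le m'\le m+O(\log N)$ and $\ell=O(\log^2N)$, and lists $Q(w,\sigma,u)$ of $N\cdot\mathrm{polylog}(N)$ points of $\{0,1\}^m$, indexed by $w\in\{0,1\}^{m'}$, $\sigma\in\{0,1\}^\ell$ and $u\in\{0,1\}^N$, such that for every $T\subseteq\{0,1\}^m$ with $\mu(T)\le N^{-16}$:*

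**(a).** *At most $2^{m+O(\log^3N)}$ triples satisfy $Q(w,\sigma,u)\subseteq T$.*

**(b).** *There is a set $W\subseteq\{0,1\}^{m'}$ with $\mu(W)\le N^{-6}$ such that for every $w\notin W$ and every $u$,*

$$\mathrm{Prob}_\sigma\big(Q(w,\sigma,u)\cap T\ne\emptyset\big)\le N^{-6}.$$

It will be important that $W$ does not depend on $u$. We prove two auxiliary lemmas first. One describes how a string is cut, and the other provides an extractor whose seed length does not depend on $m$.

For $x\in\{0,1\}^N$ and $0\le p\le N$, let $x[p]$ be $x$ with all the bits after position $p$ replaced by zeros. For $0<p<N$, let $b(p)$ be the largest power of two that divides $p$, and let $b(0)=N$. Then $p+b(p)\le N$. The **block** of $x$ at $p$ is $x_{p+1}\cdots x_{p+b(p)}$.

Given $\ell\ge2$, apply the extractor of Fact 1(b), from $b(p)$ bits to $\ell$ bits, to this block with every possible seed. Call the outputs the **keys** of $x$ at $p$. Let $L_\ell(x)$ be the list of all pairs $(x[p],s)$, where $0\le p<N$ and $s$ is a key of $x$ at $p$, in order of *decreasing* $p$. Since $\sum_pb(p)=O(N\log N)$,

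$$|L_\ell(x)|\le N\log N\cdot\mathrm{poly}(\ell).\tag{4}$$

**Lemma 2** *Let $U\subseteq\{0,1\}^N$, and for each $u\notin U$ let $Z_u\subseteq\{0,1\}^\ell$ satisfy $\mu(Z_u)\le\frac12$. For all but at most*

$$(|U|+1)\cdot3N\cdot2^{2\ell\log N}$$

*strings $x$, the list $L_\ell(x)$ contains a pair $(u,s)$ such that $u\notin U$, $s\notin Z_u$, and every earlier pair $(u',s')$ has $u'\notin U$.*

**Proof.** We count the strings $x$ that have no such pair. At most $|U|$ of them belong to $U$. Consider one that does not, and let $p_0$ be the least index such that $x[p]\notin U$ for all $p_0\le p\le N$. Either $p_0=0$ and $x[p_0]=0^N$, or $x[p_0-1]\in U$. In the latter case, $x[p_0]$ is determined by $p_0$, a member of $U$, and one bit. So there are at most $1+2N|U|$ possibilities for $(p_0,x[p_0])$.

Let $p_0\le p<N$. Every key of $x$ at $p$ lies in $Z_{x[p]}$, since any other key would give a pair as required. Thus the block at $p$ is exceptional for $Z_{x[p]}$. Given $p$ and $x[p]$, this leaves at most $2^{2\ell}$ possibilities for the block, and hence for $x[p+b(p)]$.

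Apply this along the sequence $p_{i+1}=p_i+b(p_i)$. The sequence reaches $N$ within $\log N$ steps, because $b(p_{i+1})\ge2b(p_i)$ whenever $p_{i+1}<N$. The number of strings is therefore at most $|U|+(1+2N|U|)\,2^{2\ell\log N}$. $\square$

**Lemma 3** *Let $\eta=N^{-8}$. For all $m\ge2$ and $a\le m+2N$ there is a function $F:\{0,1\}^a\times\{0,1\}^\ell\to\{0,1\}^m$, with $\ell=\Theta(\log^2N)$, such that the following holds for an absolute integer constant $c_2$. If $\mu(T)\le\eta^2$, then all but at most $2^mN^{c_2}$ strings $z$ satisfy $\mathrm{Prob}_y(F(z,y)\in T)\le4\eta$.*

**Proof.** We follow the treatment of sources of high min-entropy in [GW, RVW]. By padding, we may assume that $a=m+2N$, and it suffices to get $\ell=O(\log^2N)$. Let $\tau,\lambda=\mathrm{poly}(N)$ be given by Fact 2 for this $\eta$ and $k=2N$. If $m\le\lambda+3$, use the extractor of Fact 1(a).

Otherwise choose $m_2\in\{\lambda,\lambda+1\}$ so that $m_1=m-m_2$ is even. Write $z=(v,e)$, with $|v|=m_1$ and $|e|=m_2+2N$. Let $v_1,\dots,v_\tau$ be the walk given by $(v,e)$. Let $E$ be the extractor of Fact 1(a) from $|e|$ bits to $m_2$ bits, with error $\eta$. Define

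$$F(z,(i,y))=(v_i,\,E(e,y)).$$

The seed $(i,y)$ has length $O(\log^2N)$.

Let $T_v=\{q:(v,q)\in T\}$, and call $v$ heavy if $\mu(T_v)>\eta$. At most an $\eta$ fraction of the $v$ are heavy. Discard the strings $z$ whose walk has more than $2\eta\tau$ heavy points. There are at most $2^{m+2N}2^{-2N}=2^m$ of them. Discard also those $z$ for which $e$ is exceptional for $T_{v_i}$ for some $i$. Since $(v,e)\mapsto(v_i,e)$ is a bijection, there are at most $\tau\cdot2^{m_1}\cdot O(2^{m_2}/\eta^2)=2^m\,\mathrm{poly}(N)$ of them.

For a remaining $z$, at most a $2\eta$ fraction of the indices $i$ have $v_i$ heavy. For each of the other indices, $\mathrm{Prob}_y(E(e,y)\in T_{v_i})\le2\eta$. $\square$

**Proof of Lemma 1:** Let $m'=m+(c_2+6)\log N$, which is at most $m+N$. Take $F$ and $\ell$ from Lemma 3 with $a=m'+N$, and define

$$Q(w,\sigma,u)=\big(\,F(wu',\ \sigma\oplus s)\ :\ (u',s)\in L_\ell(u)\,\big),\tag{5}$$

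where $wu'$ denotes concatenation. By (4), this list has $N\cdot\mathrm{polylog}(N)\le N^2/4$ entries.

Fix $T$, and let $B$ be the set of strings $z$ with $\mathrm{Prob}_y(F(z,y)\in T)>4N^{-8}$. Then $|B|\le2^mN^{c_2}$.

(a). Fix $w$ and $\sigma$. Apply Lemma 2 to

$$U_w=\{u':wu'\in B\},\qquad Z_{u'}=\{s:F(wu',\sigma\oplus s)\in T\}.$$

For $u'\notin U_w$ we have $\mu(Z_{u'})\le4N^{-8}\le\frac12$. A pair $(u',s)\in L_\ell(u)$ with $s\notin Z_{u'}$ gives a point of $Q(w,\sigma,u)$ outside $T$. Sum the bound of Lemma 2 over $w$ and $\sigma$, using $\sum_w|U_w|=|B|$. The number of triples with $Q(w,\sigma,u)\subseteq T$ is at most

$$2^\ell\,(|B|+2^{m'})\cdot3N\cdot2^{2\ell\log N}=2^{m+O(\log^3N)}.$$

(b). Let $W$ be the set of $m'$-bit prefixes of the strings in $B$. Then $\mu(W)\le|B|/2^{m'}\le N^{-6}$. If $w\notin W$, then $wu'\notin B$ for *every* $u'$. The list $L_\ell(u)$ does not depend on $\sigma$. Hence, for uniform $\sigma$, each entry of (5) lies in $T$ with probability at most $4N^{-8}$. A union bound over the entries completes the proof. $\square$

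## 5 From the weak sampler to an amplifier

We prove Theorem 2 in three steps. The main step, Lemma 4, gives an amplifier that errs on $2^{m+O(\log^3N)}$ strings. Next we reduce this number to $O(2^m)$. Finally we make the size independent of the length of the sample points.

**Lemma 4** *For $2\le m\le N$ there is an $(N,\,m,\,N^{-16},\,2^{m+O(\log^3N)})$-amplifier of size $N^2\cdot\mathrm{polylog}(N)$.*

**Proof.** Take $m'$, $\ell$ and $Q$ from Lemma 1. Let $G:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^{m'}$ be the extractor of Fact 1(a) with error $\frac18$, so that $d=O(\log^2N)$. Given $x$, write the pairs of $L_{d+\ell}(x)$, in order, as $(u_i,(y_i,\sigma_i))$ for $i=1,\dots,J$. Let

$$Q_i=Q\big(G(u_i,y_i),\ \sigma_i,\ u_i\big).$$

Define $\Psi_J=\mathrm{AND}(Q_J)$, and for $i<J$,

$$\Psi_i=\mathrm{AND}(Q_i)\ \vee\ \big(\mathrm{OR}(Q_i)\wedge\Psi_{i+1}\big).$$

Set $\Phi_x=\Psi_1$. By (4) and Lemma 1, its size is $N^2\cdot\mathrm{polylog}(N)$. If a Boolean function $g$ is constant on $Q_i$, then $\Psi_i(g)$ equals that constant. If it is not, and $i<J$, then $\Psi_i(g)=\Psi_{i+1}(g)$. Thus *$\Phi_x(g)$ is the value of $g$ on the first list on which $g$ is constant*, provided such a list exists.

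Suppose that $T=\{v:g(v)\ne\beta\}$ has $\mu(T)\le N^{-16}$. Let $W$ be as in Lemma 1(b), and define

$$\begin{aligned}U_1&=\{u:\ Q(w,\sigma,u)\subseteq T\text{ for some }w\text{ and }\sigma\},\\U_2&=\{u:\ \mathrm{Prob}_y(G(u,y)\in W)>\tfrac14\},\\Z_u&=\{(y,\sigma):\ Q(G(u,y),\sigma,u)\cap T\ne\emptyset\}.\end{aligned}$$

By Lemma 1(a), $|U_1|\le2^{m+O(\log^3N)}$. Since $\mu(W)\le\frac18$, the members of $U_2$ are exceptional for $W$, so $|U_2|=O(2^{m'})$. For $u\notin U_2$, Lemma 1(b) gives $\mu(Z_u)\le\frac14+N^{-6}\le\frac12$.

Apply Lemma 2, with key length $d+\ell$, to $U=U_1\cup U_2$. For all but $2^{m+O(\log^3N)}$ strings $x$, there is an index $i^*$ such that $(y_{i^*},\sigma_{i^*})\notin Z_{u_{i^*}}$, and $u_i\notin U_1$ for all $i\le i^*$.

The first condition says that $g\equiv\beta$ on $Q_{i^*}$. So there is a first list on which $g$ is constant, and its index is at most $i^*$. The second condition implies that $g$ takes the value $\beta$ somewhere on each of $Q_1,\dots,Q_{i^*}$. Therefore $\Phi_x(g)=\beta$. $\square$

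**Lemma 5** *For $2\le m\le N/2$ there is an $(N,\,m,\,\frac1{16},\,O(2^m))$-amplifier of size $N^{3+o(1)}$.*

**Proof.** We use the coins a second time to supply the last few bits of each sample point. This adapts the repeated extraction of Wigderson and Zuckerman [WZ] to formulas.

Let $\tau,\lambda=O(\log N)$ be given by Fact 2 for $\eta=\frac18$ and $k=16\log N$. Let $m_0$ be even, with $2\le m_0\le N/2$. Take the amplifier of Lemma 4 over $\{0,1\}^{m_0+\lambda}$, and replace each leaf $(v,e)$ by $\mathrm{MAJ}(v_1,\dots,v_\tau)$. If a function on $\{0,1\}^{m_0}$ differs from $\beta$ on at most a quarter of the points, then this gate differs from $\beta$ for at most an $N^{-16}$ fraction of the pairs $(v,e)$. We obtain an $(N,m_0,\frac14,2^{m_0+\Delta_0})$-amplifier $\{\Gamma_x\}$ of size $N^2\cdot\mathrm{polylog}(N)$. Here $\Delta_0=\Theta(\log^3N)$ is an integer that does not depend on $m_0$.

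Assume first that $m>\Delta_0+3$. Choose $\Delta\in\{\Delta_0,\Delta_0+1\}$ so that $m_0=m-\Delta$ is even. Let $E$ be the extractor of Fact 1(a) from $N$ bits to $\Delta$ bits, with error $\frac18$. It has at most $N\cdot2^{O((\log\log N)^2)}=N^{1+o(1)}$ seeds. Obtain $\Phi_x$ from $\Gamma_x$ by replacing each leaf $v$ with the gate

$$M_{x,v}=\mathrm{MAJ}\big((v,E(x,y))\ :\ \text{all seeds }y\big).$$

The size of $\Phi_x$ is $N^{3+o(1)}$.

Suppose that $g$ differs from $\beta$ on at most a $\frac1{16}$ fraction of $\{0,1\}^m$. Let $T_v=\{q\in\{0,1\}^\Delta:g(v,q)\ne\beta\}$. Define $g_0(v)=\beta$ if $\mu(T_v)\le\frac14$, and $g_0(v)=1-\beta$ otherwise. By Markov's inequality, $g_0$ differs from $\beta$ on at most a quarter of the points.

Discard the strings $x$ with $\Gamma_x(g_0)\ne\beta$. There are at most $2^{m_0+\Delta_0}\le2^m$ of them. Discard also the strings that are exceptional for $T_v$ for some $v\in\{0,1\}^{m_0}$. There are at most $2^{m_0}\cdot O(2^\Delta)=O(2^m)$ of them.

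Consider a remaining $x$. If $g_0(v)=\beta$, then at most a $\frac14+\frac18$ fraction of the inputs of $M_{x,v}$ differ from $\beta$, so $M_{x,v}(g)=\beta$. Thus replacing $g_0(v)$ by $M_{x,v}(g)$ can change a leaf value of $\Gamma_x$ only from $1-\beta$ to $\beta$. Since $\Gamma_x$ is monotone and $\Gamma_x(g_0)=\beta$, we get $\Phi_x(g)=\beta$.

If $m\le\Delta_0+3$, take $E$ with output length $m$, and let $\Phi_x$ be the single gate $\mathrm{MAJ}(E(x,y):\text{all }y)$. It errs only on the $O(2^m)$ strings that are exceptional for $\{v:g(v)\ne\beta\}$. $\square$

**Proof of Theorem 2:** Let $\tau,\lambda=O(k)$ be given by Fact 2 for this $k$ and $\eta=\frac18$. Let $N$ be the least power of two that is at least $\max\{N_0,\,2(\lambda+k+3)\}$, so $N=O(k)$. If $n\le\lambda+3$, use Lemma 5 with $m=n$, padding the $n+k$ coins with zeros.

Otherwise choose $m\in\{\lambda,\lambda+1\}$ so that $n-m$ is even. By Lemma 5 and padding, there is an $(m+k,m,\frac1{16},O(2^m))$-amplifier $\{\Gamma_e\}$. Write $x=(v,e)$, with $|v|=n-m$ and $|e|=m+k$, and let $v_1,\dots,v_\tau$ be the walk given by $(v,e)$. Define

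$$\Phi_x(g)=\mathrm{MAJ}\big(\Gamma_e(g(v_1,\cdot)),\dots,\Gamma_e(g(v_\tau,\cdot))\big).$$

This formula has size $\tau N^{3+o(1)}=O(k^{4+o(1)})$.

Suppose that $g$ differs from $\beta$ on at most a $\frac1{256}$ fraction of the points, and let $x$ be uniform. Call $v$ heavy if $g(v,\cdot)$ differs from $\beta$ on more than a $\frac1{16}$ fraction of $\{0,1\}^m$. At most a $\frac1{16}$ fraction of the $v$ are heavy. So, except with probability $2^{-k}$, at most $\frac3{16}\tau$ of the $v_i$ are heavy.

Say that $i$ fails if $v_i$ is not heavy and yet $\Gamma_e(g(v_i,\cdot))\ne\beta$. By Fact 2(a), the pair $(v_i,e)$ is uniformly distributed. Hence $i$ fails with probability at most $O(2^m)/2^{m+k}=O(2^{-k})$. By Markov's inequality, at most $\frac14\tau$ indices fail, except with probability $O(2^{-k})$.

Since $\frac3{16}+\frac14<\frac12$, we have $\Phi_x(g)=\beta$ for all but $O(2^{-k})\cdot2^{n+k}=O(2^n)$ strings $x$. $\square$

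## 6 On approaching both lower bounds at once

The number of samples in Theorem 1 (with $j=0$) is optimal in $\epsilon$, but not in $\delta$. Recall that (1) also bounds the *expected* number of samples. In this section we come close to that bound, by running the weak sampler first and using Theorem 1 only when it gives no answer.

**Theorem 3** *For all $n,\epsilon,\delta$ there is an $(\epsilon,\delta)$-sampler that tosses*

$$n+\log\frac1\delta+O\Big(\big(\log\log\tfrac1\delta\big)^3\Big)$$

*coins, and whose expected number of samples, for every $f$, is at most*

$$\frac1{\epsilon^2}\log\frac1\delta\cdot\big(\log\log\tfrac1\delta\big)^{O(1)}.$$

*Its worst-case running time is polynomial in $n$, $\frac1\epsilon$ and $\log\frac1\delta$.*

**Remark:** We do not know how to obtain the same number of samples in the worst case with so few coins.

**Proof.** Let $k=\lceil\log\frac1\delta\rceil+2$, and let $N$ be the least power of two that is at least $\max\{N_0,2k\}$. Take $h_f$ from Fact 3, with precision $\epsilon/3$ and $\gamma=\frac14$. By adding an ignored bit, assume that its input length $n'$ is even. Using Fact 2 with $\eta=\frac18$ and failure probability $N^{-16}$, define

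$$h(v,e)=\mathrm{MAJ}\big(h_f(v_1),\dots,h_f(v_\tau)\big).$$

The function $h$ has $m=n+O(\log N)$ input bits, and each of its values costs $O(\epsilon^{-2}\log N)$ samples. If more than half the inputs of a MAJ gate lie in an interval, then so does its output. Hence the set $T=\{z:|h(z)-\bar f|>\epsilon/3\}$ has $\mu(T)\le N^{-16}$.

Apply Lemma 1, and write the bound of its part (a) as $2^{m+\Delta}$, where $\Delta=O(\log^3N)\le N/2$. The sampler chooses $w$ and $\sigma$ uniformly, and lets $u$ consist of $k+\Delta$ uniform bits followed by zeros. This takes $m'+\ell+k+\Delta=n+k+O(\log^3N)$ coins. It then evaluates $h$ on $Q=Q(w,\sigma,u)$.

- If all these values are within $2\epsilon/3$ of each other, it outputs one of them.
- Otherwise, it runs the $(\epsilon,\delta/2)$-sampler of Theorem 1, with $j=0$, on a prefix of the *same* coins.

An output of the first kind is within $\epsilon$ of $\bar f$ unless $Q\subseteq T$. By Lemma 1(a), this event has probability at most $2^{m+\Delta}/2^{m'+\ell+k+\Delta}\le\delta/4$. The sampler of Theorem 1 errs on at most a $\delta/2$ fraction of all coin sequences. The total error probability is therefore less than $\delta$.

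Evaluating $h$ on $Q$ takes $\epsilon^{-2}N\cdot\mathrm{polylog}(N)$ samples. The second stage is reached only if $Q\cap T\ne\emptyset$, which by Lemma 1(b) has probability at most $2N^{-6}$. It takes $O(\epsilon^{-2}N^5)$ samples, and so adds only $O(\epsilon^{-2})$ to the expectation. Since $N=O(\log\frac1\delta)$, the stated bounds follow. $\square$
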